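# Equal splitting and common weights in OSPF networks with uniform capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The OSPF weight setting problem restricts a flow in two ways. Every node splits the traffic for a destination equally over a set of next hops, and the sets for all destinations must come from one vector of link weights. The valid inequalities of Parmar, Ahmed and Sokol are derived from the first restriction. We compare the costs of the two restrictions in directed networks with $m$ arcs of equal capacity. If next hops may be chosen separately for each destination, equal splitting raises the optimal congestion by a factor $O(\log m)$, for every such network and every demand matrix. This is best possible up to a factor $O(\log\log m)$. The routing is obtained by rounding each node independently, and its loads satisfy a Bernstein-type inequality that does not depend on the depth or the degrees of the network. With one destination, this gives a randomized $O(\log m)$-approximation for weight setting itself. With two destinations, many sources and common weights, weight setting is NP-hard to approximate within $m^{1/2-\varepsilon}$, even in acyclic networks with unit capacities. For a sufficiently large big-$M$ constant, a gap of this order remains after all inequalities valid for equal splitting are added to the linear relaxation.

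## 1 Introduction

An OSPF router forwards the traffic for a destination along all outgoing arcs that lie on shortest paths, giving each the same share. The operator controls only the arc weights, and wants to minimize the congestion, that is, the largest ratio of load to capacity. Parmar, Ahmed and Sokol [17] sought solutions with quality guarantees. They strengthened the mixed-integer model of Pióro et al. [18] with inequalities for equal splitting at one node, at two nodes and along a path. Their work raises a question about the whole network. How far can the equal splitting conditions, taken together, move the optimum away from the multicommodity flow bound, and how much of the difficulty of weight setting do they capture?

For general capacities the known results are mostly negative. Fortz and Thorup [9] showed that OSPF can exceed the flow bound by a factor $\Omega(n)$ on $n$ nodes. Chiesa et al. [6] and Giroire et al. [10] showed that no constant factor approximation exists unless P = NP, and Parham et al. [16] gave an $O(n\log n)$-approximation for one source-destination pair. The single-pair lower bounds need unequal capacities, since with equal capacities one pair is routed optimally on arc-disjoint paths. Bley [2] proved polynomial inapproximability for the variant in which shortest paths must be unique. Sridharan et al. [20] proposed splitting equally over a chosen subset of the shortest-path next hops, and analyzed the error made at a single node.

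The closest positive results concern one sink and uniform *node* capacities. Chen et al. [5] let each node choose one next hop independently at random, and obtained an $\tilde O(\sqrt n)$-approximation for uniform supplies. Global algorithms achieve a logarithmic factor with one next hop [4], and a factor 2 with two next hops and unequal shares [8]. With arc capacities a node may need arbitrarily many next hops, so these results do not apply. Randomized path rounding [19] does not apply either, since paths to a common destination lose their identity when they meet. We know of no earlier polylogarithmic guarantee for equal splitting with uniform arc capacities and many sources, even for one destination.

In this paper we show that the single node system of [17] is enough to obtain such a guarantee. We give a distribution on its feasible points and sample from it independently for every node and destination. An arc with fractional load $\mu$ then receives expected load $\mu$, and with high probability at most $\mu+O(\sqrt{\mu U\log m}+U\log m)$. Here $U$ is the largest fractional flow of one destination on one arc (Theorem 1). If the capacities differ by a factor at most $\rho$, equal splitting therefore costs a factor $O(\rho\log m)$ (Theorem 2). With several destinations this routing requires next hops to be selected per destination. That restriction cannot be removed: with unit capacities and two destinations, common weights cost a factor $m^{1/2-\varepsilon}$ and make the problem NP-hard to approximate within that factor (Theorem 3).

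Section 2 states the model and two relaxations. Section 3 develops the rounding procedure and examines its tightness. Section 4 constructs the hard instances and draws the consequence for cutting planes. Section 5 lists what remains open.

## 2 A mixed integer model and two relaxations

The network is a directed graph $G=(V,E)$ with $n$ nodes and $m$ arcs, possibly parallel. Arc $e$ has capacity $c_e>0$, and $\rho=c_{\max}/c_{\min}$. We write $O_v$ and $I_v$ for the arcs leaving and entering $v$. The set of destinations is $V_d$, and $D_{vt}\ge0$ is the demand from $v\neq t$ to $t\in V_d$. All data are rational. Every positive demand has a path, and the total demand $D_{\rm tot}$ is positive.

We use the model of [17, 18], with a constant $M\ge D_{\rm tot}$. All variables are nonnegative.

*Decision variables:*

- $x_e^t$: binary variable, equal to 1 if $e$ is a next hop for destination $t$.
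- $f_e^t$: flow on $e$ for $t$.
- $\phi_v^t$: common flow on the next hops of $v$ for $t$.
- $w_e$ and $d_v^t$: arc weights and distance labels.
- $L$: the congestion.

*Flow conservation constraints:*
$$\sum_{e\in O_v}f_e^t-\sum_{e\in I_v}f_e^t=D_{vt}\qquad \forall\, t\in V_d,\ v\ne t. \tag{1}$$

*Congestion constraints:*
$$\sum_{t\in V_d}f_e^t\le Lc_e\qquad\forall\, e\in E. \tag{2}$$

*Flow splitting constraints:*
$$f_e^t\le Mx_e^t,\qquad 0\le \phi_v^t-f_e^t\le M(1-x_e^t)\qquad\forall\, t,\ v,\ e\in O_v. \tag{3}$$

*Distance label constraints:*
$$(1-x_e^t)/M\le w_e+d_v^t-d_u^t\le M(1-x_e^t)\qquad\forall\, t,\ e=(u,v). \tag{4}$$

Let $X$ be the set of points $(x,f,\phi,L)$ with $x$ binary that satisfy (1)–(3). The subsystems studied in [17] all come from $X$. We compare three values:

- $L_F$, the minimum of $L$ subject to (1) and (2), which is the flow bound;
- $L_E$, the minimum of $L$ over $X$, which is the optimum under equal splitting;
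- $L_W$, the least congestion of an OSPF routing with positive weights.

A flow $f$ satisfying (1) is *acyclic* if the support of each $f^t$ has no directed cycle. No flow for $t$ then leaves $t$. An *equal-split routing* is an acyclic flow in which, for each $v$ and $t$, all positive values $f_e^t$ with $e\in O_v$ are equal. Such a routing gives a point of $X$, with $x$ the indicator of its support. Hence
$$L_F\le L_E\le L_W .$$

## 3 A local rounding procedure

It is easy to round the splitting ratios of a node so that they are correct in expectation. The difficulty is that the inflow of the node is itself random, so errors may compound over as many as $n$ nodes. We shall show that splitting over sufficiently many arcs damps the incoming fluctuation enough to pay for the new one. Throughout this section,
$$\psi(a)=a+32a^2,\qquad \lambda=1/128 .$$

### 3.1 A single node system

Consider a node that sends fractions $p_1,\dots,p_k>0$ of its flow on $k$ arcs, where $\sum_ip_i=1$ and $p_1$ is the largest. Put
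$$q_i=p_i/p_1,\qquad Q=\sum_iq_i=1/p_1\ge1 .$$
We choose the set $S$ of next hops as follows.

1. Set $y=q$.
2. While $y$ has two fractional coordinates $i$ and $j$, take the maximal segment in $[0,1]^k$ through $y$ with direction $\mathbf e_i-\mathbf e_j$. Move $y$ to a random endpoint, with probabilities that keep its mean unchanged. If a single fractional coordinate $i$ remains, do the same with direction $\mathbf e_i$.
3. Let $N=\sum_iy_i$. With probability $N/\lceil Q\rceil$ return $S=\{i:y_i=1\}$. Otherwise start again.

Step 2 is the pivotal method of Deville and Tillé [7]; see also [21]. Step 3 is Lahiri's device [14] for making a ratio unbiased.

Write $\mathbb E_0$ for expectation over one pass through steps 1 and 2. Each move makes a coordinate integral, so the pass ends with $y\in\{0,1\}^k$, and
$$\mathbb E_0\,y=q,\qquad y_1=1,\qquad N\in\{\lfloor Q\rfloor,\lceil Q\rceil\}. \tag{5}$$
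A pass is accepted with probability $Q/\lceil Q\rceil\ge1/2$. For any function $Z$ of the returned set,
$$\mathbb E\,Z=\mathbb E_0\big[(N/Q)\,Z\big]. \tag{6}$$
In particular the expected share of arc $i$ is $\mathbb E[y_i/N]=q_i/Q=p_i$.

We need two estimates for step 2. Their proof uses concave estimators in the manner of Harvey and Olver [11].

**Proposition 1.** *Let $z\in\mathbb R^k$, $T=\sum_i(y_i-q_i)z_i$ and $\sigma^2=\sum_iq_iz_i^2$. Then $\mathbb E_0T^2\le2\sigma^2$. If $|z_i|\le1/20$ for all $i$, then also $\mathbb E_0e^T\le\exp(9\sigma^2/8)$.*

*Proof.* See Appendix. □

The next inequality is the main step.

**Proposition 2.** *Let $a\in[0,\lambda]^k$ and $a_S=\frac1{|S|}\sum_{i\in S}a_i$. For every $F$ with $0\le F\le Q$,*
$$\mathbb E\exp\big(F\psi(a_S)\big)\le\exp\Big(F\sum_ip_i\psi(a_i)\Big). \tag{7}$$

*Proof.* The function $s\mapsto s^{F/Q}$ is concave, so by Jensen's inequality it is enough to treat $F=Q$. Put
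$$\bar a=\sum_ip_ia_i,\qquad z_i=a_i-\bar a,\qquad \sigma^2=\sum_iq_iz_i^2,\qquad T=\sum_iy_iz_i .$$
Since $\sum_iq_iz_i=0$, this $T$ is the one in Proposition 1. We have $a_S=\bar a+T/N$ and $\sum_iq_i\psi(a_i)=Q\psi(\bar a)+32\sigma^2$. Thus (7) says that $\mathbb Ee^Y\le e^{32\sigma^2}$, where
$$Y=Q\big(\psi(a_S)-\psi(\bar a)\big)=(1+64\bar a)\frac{QT}{N}+32\,\frac{QT^2}{N^2}.$$

By (6) and $\mathbb E_0T=0$, we have $\mathbb EY=32\,\mathbb E_0[T^2/N]$. We claim that
$$\mathbb E_0[T^2/N]\le\tfrac23\sigma^2, \tag{8}$$
and consider two cases.

(i). $Q\ge3$. Then $N\ge3$, and (8) follows from Proposition 1.

(ii). $Q<3$. Then $N\le3$. Since $y_1=1$,
$$\sum_iy_iz_i^2-\frac{T^2}N=\frac1N\sum_{i<j}y_iy_j(z_i-z_j)^2\ge\frac13\sum_jy_j(z_j-z_1)^2 .$$
Taking expectations gives $\sigma^2-\mathbb E_0[T^2/N]\ge\frac13(\sigma^2+Qz_1^2)$, which implies (8).

The remaining third of $\sigma^2$ pays for the terms of higher order. Let $\theta=Q/(2N)$. By (5), $\theta\le1$. Since $0\le\psi'\le3/2$ on $[0,\lambda]$, we have $|Y|\le3\theta|T|$. Using $e^{-Y}\ge1-Y$ and then the convexity of $\cosh$,
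$$e^Y-1-Y\le2(\cosh Y-1)\le2\theta(\cosh3T-1)=\frac QN(\cosh3T-1).$$
By (6), the expectation of the right side is $\mathbb E_0\cosh3T-1$. Proposition 1 applies to $3z$ and to $-3z$, because $3\lambda<1/20$. It gives
$$\mathbb E_0\cosh3T\le e^{81\sigma^2/8}\le e^{32\sigma^2/3}.$$
Together with (8), this yields
$$\mathbb Ee^Y\le\tfrac{64}3\sigma^2+e^{32\sigma^2/3}\le\big(1+\tfrac{64}3\sigma^2\big)e^{32\sigma^2/3}\le e^{32\sigma^2}.\qquad\square$$

It is essential that the constant in (8) is less than 1. If a single next hop were drawn with probabilities $p_i$, we would have $\mathbb EY=32\sigma^2$, and nothing would be left for the higher terms.

### 3.2 A multiple node system

Let $f$ be an acyclic flow. For each destination $t$ and each node $v$ with positive outflow in $f^t$, apply Section 3.1 to the splitting ratios of $f^t$ at $v$. Make all these choices independently, and call the resulting sets $S_v^t$.

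Now route the demands by splitting equally over the sets $S_v^t$. Each set is nonempty and lies in the support of $f^t$, so all traffic reaches its destination. Call the resulting equal-split routing $g$, and write
$$\mu_e=\sum_tf_e^t,\qquad l_e=\sum_tg_e^t .$$

**Theorem 1.** *Let $f$ be an acyclic flow with $f_e^t\le U$ for all $e$ and $t$. Then $\mathbb Eg=f$. For every arc $e$ and every $a\in[0,\lambda]$,*
$$\mathbb E\exp(a\,l_e/U)\le\exp\big(\psi(a)\,\mu_e/U\big). \tag{9}$$
*Consequently, for every $\tau>0$,*
$$\Pr\Big[\,l_e\ge\mu_e+12\sqrt{\mu_eU\tau}+128\,U\tau\Big]\le e^{-\tau}. \tag{10}$$

*Proof.* Scale the flow so that $U=1$. Fix a destination $t$, omit it from the notation, and discard the arcs outside the support of $f$. Let $v_1,\dots,v_r$ be the nodes with positive outflow, in topological order. Add a node $v_0$ with an arc to each $v_i$, and let this arc carry $D_{v_it}$ in both $f$ and $g$. Inflow now equals outflow at each of $v_1,\dots,v_r$.

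The inflow of $v_i$ under $g$ depends only on the choices at $v_1,\dots,v_{i-1}$, so it is independent of $S_{v_i}$. The expected shares at $v_i$ are those of $f$. Hence $\mathbb Eg=f$ by induction on $i$.

Let $C_i$ be the set of arcs leaving $\{v_0,\dots,v_i\}$. We prove by induction on $i$ that
$$\mathbb E\exp\Big(\sum_{e\in C_i}a_eg_e\Big)\le\exp\Big(\sum_{e\in C_i}\psi(a_e)f_e\Big)\qquad\forall\,a\in[0,\lambda]^{C_i}. \tag{11}$$
For $i=0$ this holds because $g=f$ on $C_0$ and $a_e\le\psi(a_e)$.

For $i\ge1$, let $v=v_i$ and $C=C_i\setminus O_v=C_{i-1}\setminus I_v$. Let $F$ be the flow of $f$ through $v$. Condition on $S_v=S$. Equal splitting gives
$$\sum_{e\in O_v}a_eg_e=a_S\sum_{e\in I_v}g_e .$$
The values of $g$ on $C_{i-1}$ are independent of $S_v$. We may therefore apply (11) for $i-1$, with coefficient $a_S\in[0,\lambda]$ on every arc of $I_v$. This gives
$$\mathbb E\Big[\exp\Big(\sum_{e\in C_i}a_eg_e\Big)\ \Big|\ S_v=S\Big]\le\exp\Big(\sum_{e\in C}\psi(a_e)f_e+F\psi(a_S)\Big).$$
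The largest flow on an arc leaving $v$ is $Fp_1\le1$, so $F\le Q$. Averaging over $S$ with Proposition 2 proves (11) for $i$.

Every arc of the support lies in some $C_i$. Taking a single nonzero coefficient in (11) gives $\mathbb E\exp(ag_e^t)\le\exp(\psi(a)f_e^t)$, and this is trivial outside the support. The destinations are independent, so multiplying over $t$ gives (9).

If $\mu_e=0$ then $l_e=0$ and (10) holds. Otherwise Markov's inequality gives
$$\Pr[l_e\ge\mu_e+s]\le\exp(32a^2\mu_e-as),$$
which is at most $e^{-\tau}$ when $s\ge\tau/a+32a\mu_e$. Choose $a=\min\{\lambda,\sqrt{\tau/(32\mu_e)}\}$. Then $\tau/a+32a\mu_e\le128\tau+2\sqrt{32\mu_e\tau}$, and (10) follows. □

The product form of (11) is suggested by random walks with beta-distributed splitting ratios [1], for which independent gamma-distributed loads reproduce themselves from one cut to the next. An error bound that is independent of length for a related reason appears in the analysis of regular branching programs [3].

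### 3.3 Quality guarantees

Let $f$ be a flow of congestion $L_F$ that has the least total load among such flows. Let $U=\max_{e,t}f_e^t$, and put
$$\kappa=\frac U{L_F\,c_{\min}},\qquad\tau=\ln(2m).$$
By (2), $\kappa\le\rho$.

**Theorem 2.** *For every network and demand matrix, an equal-split routing with congestion at most*
$$\big(1+12\sqrt{\kappa\tau}+128\,\kappa\tau\big)L_F \tag{12}$$
*can be found in expected polynomial time. In particular $L_E=O(\rho\log m)\,L_F$. Moreover:*

*(i). There is one vector of positive weights under which every next hop of this routing lies on a shortest path to its destination.*

*(ii). If there is only one destination, the routing is the OSPF routing of integer weights in $\{1,\dots,n\}$. In that case weight setting has a randomized $O(\rho\log m)$-approximation.*

*Proof.* The flow $f$ minimizes $\sum_{e,t}f_e^t$ subject to (1) and (2) with $L=L_F$. Let $\pi\ge0$ be optimal multipliers for (2). Each $f^t$ is then an uncapacitated minimum cost flow for the positive costs $1+\pi_e$. It is therefore acyclic and uses only arcs on shortest paths to $t$. The rounded routing stays within the support of $f^t$, which proves (i).

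By (10), with probability at least $1/2$ every arc satisfies
$$l_e\le\mu_e+12\sqrt{\mu_eU\tau}+128U\tau.$$
Since $\mu_e\le L_Fc_e$ and $U\le\kappa L_Fc_e$, this gives (12). The loads can be computed in polynomial time, so we repeat the rounding until (12) holds.

For (ii), number the nodes by $o:V\to\{1,\dots,n\}$ so that $o$ increases along the arcs used and $o(t)=n$. Give a used arc $(u,v)$ the weight $o(v)-o(u)$, and give every other arc the weight $n$. From a node $u$ that carries flow, every path of used arcs to $t$ has length $n-o(u)<n$. Every other path has length at least $n$. So the OSPF next hops of $u$ are exactly the used arcs. □

Part (i) says that the routing needs only ordinary weights together with the selection of next hop subsets proposed in [20]. The duality argument is that of Wang et al. [22].

For arbitrary capacities and $0<\varepsilon\le1$, the bound (12) is at most $(1+\varepsilon)L_F$ whenever $\kappa\le\varepsilon^2/(576\tau)$. Thus equal splitting is almost free when no single destination places much flow on any arc.

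### 3.4 Tightness

The following instance adapts the nested construction used in lower bounds for unsplittable flow [13, 15].

**Proposition 3.** *For all integers $k\ge2$ and $\rho\ge1$ there is an acyclic network with capacities in $\{1,\rho\}$ and $(\rho k)^k\le m\le8(\rho k)^k$, together with demands, such that $L_F\le1$ and $L_E\ge\rho k/2$. Hence $L_E/L_F=\Omega\big(\rho\log m/\log(\rho\log m)\big)$ on these instances.*

*Proof.* See Appendix. □

For uniform capacities, the worst ratio $L_E/L_F$ therefore lies between $\Omega(\log m/\log\log m)$ and $O(\log m)$. The next result shows that no other independent unbiased rule improves on $O(U\log m)$ for all flows with loads at most $U$.

**Proposition 4.** *For each $r$ there is an acyclic flow with one destination, $2r-1$ arcs and all arc values at most 1, with the following property. If the nodes choose their next hop sets independently, with expected shares equal to those of the flow, then some arc has load $\Omega(\log r)$ with probability tending to 1.*

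*Proof.* Take a path $v_1,\dots,v_r$ and an arc from each $v_i$ to $t$. Node $v_1$ has demand 1 and the other nodes have demand $1/4$. For $i<r$, node $v_i$ sends $1/4$ to $t$ and $3/4$ to $v_{i+1}$. Node $v_r$ sends 1 to $t$.

For $i<r$, the arc $(v_i,t)$ has share at least $1/2$ when it is chosen. It is therefore chosen with probability at most $1/2$. Let $s=\lfloor\frac12\log_2r\rfloor$, and take $\lfloor(r-1)/s\rfloor$ disjoint runs of $s$ consecutive nodes among $v_1,\dots,v_{r-1}$. Independently, each run chooses no arc to $t$ with probability at least $r^{-1/2}$. With probability tending to 1 some run does so, and the arc leaving it carries at least $s/4$. □

## 4 A family of hard instances

We now return to common weights. A *bundle* is the set of all parallel arcs from one node to another. Under OSPF, a destination that uses a bundle uses exactly its arcs of minimum weight. So if one destination needs many arcs of a bundle, every other destination must use equally many or none. We turn this into an independent set condition and amplify it by recursion. Recursion was used to amplify hardness for unequal capacities in [6].

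### 4.1 The networks

Let $H$ be a simple undirected graph on $\{1,\dots,\nu\}$ with independence number $\alpha$. Let $\beta\in\{1,\dots,\nu\}$ and $h\ge1$ be integers, and put
$$\Delta=\beta^h,\qquad R_i=4\Delta\beta^i .$$
The network has unit capacities and two destinations $t_1$ and $t_2$, neither of which has an outgoing arc. We call their flows *blue* and *red* respectively.

The network consists of gadgets arranged in a complete $\nu$-ary tree. The root has height $h$ and the leaves have height 1. A gadget of height $i$ has nodes $v_1,\dots,v_\nu$ and $u_1,\dots,u_\nu$, and a node $s_\eta$ for each edge $\eta$ of $H$. Its bundles are given in Table 1.

| From | To | Number of arcs |
|---|---|---|
| $v_j$, for $j<\nu$ | $v_{j+1}$ | $\beta^i$ |
| $v_j$ | $u_j$ | $\nu R_i$ |
| $u_j$ | $t_2$ | $\nu R_i$ |
| $u_j$ | node $v_1$ of the $j$-th child, or $t_1$ if $i=1$ | $\beta^{i-1}$ |
| $s_\eta$ | $v_j$, for each endpoint $j$ of $\eta$ | $R_i$ |

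Table 1: The bundles of a gadget of height $i$

Each node $s_\eta$ at height $i$ has red demand $R_i$. Node $v_1$ of the root has blue demand $\Delta$.

The network is acyclic. There are $\nu^{h-i}$ gadgets of height $i$, each with at most $3\nu^2R_i$ arcs. Hence
$$m\le12h\,\nu^{2h+2}. \tag{13}$$

### 4.2 Bounds on the congestion

**Proposition 5.** *The network has $L_E\le1$. If $\alpha\ge\beta$, then also $L_W\le1$.*

*Proof.* Choose $J\subseteq\{1,\dots,\nu\}$ with $|J|=\beta$, and choose an endpoint $j(\eta)$ of each edge $\eta$. A gadget of height $i$ that receives $\beta^i$ blue units sends $\beta^{i-1}$ of them through $v_j$ and $u_j$ for each $j\in J$. In every gadget, the red demand of $s_\eta$ follows $s_\eta,v_{j(\eta)},u_{j(\eta)},t_2$.

The bundle from $v_j$ to $u_j$ carries at most $(\nu-1)R_i+\beta^{i-1}\le\nu R_i$ units. No other bundle carries more units than it has arcs either. We can therefore place the flow so that each arc carries one blue unit, one red unit, or nothing. Call the arcs blue, red and unused accordingly. This is an equal-split routing of congestion 1.

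If $\alpha\ge\beta$, take $J$ independent and $j(\eta)\notin J$ for every $\eta$. Let $o:V\to\{1,\dots,n\}$ be a topological numbering. Give a blue arc $(u,v)$ weight $o(v)-o(u)$, a red arc weight 1, and an unused arc weight $n$. We check the two destinations in turn.

(i). From a node that carries blue flow, all blue paths to $t_1$ have the same length, which is less than $n$. Consider any other path to $t_1$, and its first arc that is not blue. If this arc is red, it goes from $v_j$ to $u_j$ with $j\notin J$, and the next arc of the path is unused. So the path contains an unused arc in either case, and is longer.

(ii). From nodes $s_\eta$, $v_j$ and $u_j$ that carry red flow, the red paths to $t_2$ have lengths 3, 2 and 1. These are the least possible numbers of arcs. Any shortest path therefore consists of arcs of weight 1, and is all or a final part of a path $s_\eta,v_j,u_j,t_2$ with $j\notin J$. The bundles along it contain no blue arc, so the path is red.

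Thus OSPF selects exactly the next hops of the routing above. □

**Proposition 6.** *The network has $L_W\ge\big(\beta/(\alpha+2)\big)^h$.*

*Proof.* Fix weights. We may assume that their congestion is at most $\Delta$, since otherwise the claim holds. In a gadget of height $i$, call an index $j$ *wide* if at least $\beta^i$ arcs attain the minimum weight in the bundle from $v_j$ to $u_j$. Call it *narrow* otherwise.

For each edge $\eta$, at least $R_i/2=2\Delta\beta^i$ red units enter $v_j$ for some endpoint $j$. At most $\Delta\beta^i$ of them continue to $v_{j+1}$, so at least $\Delta\beta^i$ go to $u_j$. They use only arcs of minimum weight, and each arc carries at most $\Delta$. Hence $j$ is wide. The narrow indices thus form an independent set, and there are at most $\alpha$ of them.

Suppose that $B>0$ blue units enter the gadget, necessarily at $v_1$. Let $B_j$ be the amount that goes to $u_j$. All of it continues to the $j$-th child, or to $t_1$ if $i=1$. There are two cases.

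(i). $B_j=0$ for every wide $j$. Then $B\le\alpha\max_jB_j$.

(ii). Otherwise let $j^*$ be the first wide index with $B_{j^*}>0$. At $v_{j^*}$ the blue flow has at least $\beta^i$ next hops leading to $u_{j^*}$, and at most $\beta^i$ others. So at most $2B_{j^*}$ blue units reach $v_{j^*}$. The rest left earlier, at narrow indices. Hence $B\le(\alpha+2)\max_jB_j$.

Start at the root and follow the largest $B_j$ through $h$ gadgets. The last bundle is a single arc into $t_1$, and it carries at least $\Delta/(\alpha+2)^h$. □

We use the following theorem of Håstad [12] and Zuckerman [23]. For every $\delta>0$, it is NP-hard to distinguish graphs on $\nu$ vertices with $\alpha\ge\nu^{1-\delta}$ from those with $\alpha\le\nu^\delta$.

**Theorem 3.** *Fix $0<\varepsilon<1/2$. Consider acyclic networks with unit capacities, no parallel arcs, two destinations, any number of sources, and $L_E\le1$. On these instances it is NP-hard to distinguish $L_W\le1$ from $L_W>m^{1/2-\varepsilon}$. Unconditionally, infinitely many of them have $L_W>m^{1/2-\varepsilon}$.*

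*Proof.* Choose constants $\delta>0$ and $h$ with
$$\frac{(1-2\delta)h}{2h+2}>\frac12-\varepsilon,$$
and take $\beta=\lceil\nu^{1-\delta}\rceil$. Build the network of Section 4.1 and subdivide every arc. This removes the parallel arcs and doubles $m$. It changes neither $L_E$ nor $L_W$, because each new path acts as one arc with the sum of its two weights. By (13) the construction takes polynomial time.

If $\alpha\ge\nu^{1-\delta}$, then $L_W\le1$ by Proposition 5. If $\alpha\le\nu^\delta$, then Proposition 6 gives $L_W\ge3^{-h}\nu^{(1-2\delta)h}$. By (13), this exceeds $m^{1/2-\varepsilon}$ once $\nu$ is larger than a constant. For the last statement, let $H$ be complete. □

### 4.3 Cuts

Let $L_C$ be the minimum of $L$ over the convex hull $\mathrm{co}(X)$ together with constraints (4). This is the bound given by the linear relaxation after *every* inequality valid for $X$ has been added. Such inequalities may involve any number of nodes and destinations, as well as the capacities and $L$.

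**Proposition 7.** *If $M\ge\max\{D_{\rm tot},\,4nm^2\rho\}$, then $L_C\le L_E+L_F$.*

*Proof.* See Appendix. □

For such $M$ and uniform capacities, Theorem 2 shows that these cuts raise the flow bound by a factor $O(\log m)$ at most. On the instances of Theorem 3 they give a bound of at most 2, while the optimum can exceed $m^{1/2-\varepsilon}$.

## 5 Conclusions

With uniform capacities, the two restrictions in the OSPF model have very different costs. Equal splitting costs at most a logarithmic factor, which is achieved by treating each single node system independently. Common weights cost a polynomial factor as soon as there are two destinations. A formulation with a good worst-case bound on such networks must therefore use the fact that the destinations share their weights.

We have not closed the gap between $\log m/\log\log m$ and $\log m$ for the ratio $L_E/L_F$. Proposition 4 suggests that an improvement will need coordination between nodes. The lower bound in Proposition 3 uses many destinations, so a better guarantee may hold for one. We also do not know whether the exponent $1/2$ in Theorem 3 is optimal, or whether that theorem extends to networks in which every link is available in both directions.

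## Appendix

**Proposition 1.** *Let $z\in\mathbb R^k$, $T=\sum_i(y_i-q_i)z_i$ and $\sigma^2=\sum_iq_iz_i^2$. Then $\mathbb E_0T^2\le2\sigma^2$. If $|z_i|\le1/20$ for all $i$, then also $\mathbb E_0e^T\le\exp(9\sigma^2/8)$.*

*Proof.* Regard $T$ as a function of $y\in[0,1]^k$, and let
$$W(y)=\sum_iy_i(1-y_i)z_i^2 .$$
At the start of step 2 we have $T=0$ and $W\le\sigma^2$. At the end we have $W=0$. Every move preserves the mean of $y$, so the expectation of a function that is concave along all possible moves cannot increase.

Consider a move, let $A$ be the set of one or two coordinates that it changes, and put $s=\sum_{i\in A}z_i^2$. Primes denote derivatives along the move. We have $(T')^2\le2s$, $T''=0$ and $W''=-2s$. Hence $(T^2+2W)''\le4s-4s=0$, which gives the first estimate.

For the second, let $\Gamma=T+\frac98W$. Then $\Gamma''=-\frac94s$, and
$$|\Gamma'|\le\sum_{i\in A}\Big(|z_i|+\frac98z_i^2\Big)\le\frac{169}{160}\sum_{i\in A}|z_i| .$$
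Since $(169/160)^2<9/8$, we get $(\Gamma')^2\le\frac94s$. Thus $(e^\Gamma)''=(\Gamma''+(\Gamma')^2)e^\Gamma\le0$, which gives the second estimate. □

**Proposition 3.** *For all integers $k\ge2$ and $\rho\ge1$ there is an acyclic network with capacities in $\{1,\rho\}$ and $(\rho k)^k\le m\le8(\rho k)^k$, together with demands, such that $L_F\le1$ and $L_E\ge\rho k/2$. Hence $L_E/L_F=\Omega\big(\rho\log m/\log(\rho\log m)\big)$ on these instances.*

*Proof.* Let $r=\rho k$. Take a directed path with $2r^k-1$ arcs, which we call the *line*. Label its first, third, fifth and subsequent odd arcs with the words in $\{1,\dots,r\}^k$, in lexicographic order. The *block* of a nonempty word $\omega$ is the shortest subpath containing all arcs whose labels begin with $\omega$. Blocks of different words of the same length have no common node.

For each word $\omega$ of length $0,\dots,k-1$, add a destination $t_\omega$ and a path $s_{\omega,1},\dots,s_{\omega,r}$ whose arcs have capacity $\rho$. For each $j$, add an entry arc from $s_{\omega,j}$ to the first node of the block of $\omega j$, and an exit arc from the last node of that block to $t_\omega$. The line, entry and exit arcs have capacity 1. The demand from $s_{\omega,1}$ to $t_\omega$ is $\rho$. There are at most $2r^{k-1}$ such words, each adding fewer than $3r$ arcs. This gives the bounds on $m$.

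Send $\rho/r=1/k$ units for $t_\omega$ through each block $\omega j$. An arc of the line lies in at most $k$ blocks, so $L_F\le1$.

Now take any point of $X$. For a word $\omega$, let $j$ be the first index whose entry arc carries flow for $t_\omega$. All $\rho$ units reach $s_{\omega,j}$, which has at most two outgoing arcs. So at least $\rho/2$ units enter the block of $\omega j$. They cannot leave it before its last node, because the other destinations have no outgoing arcs.

Start with the empty word and append this index $j$ repeatedly. We obtain $k$ nested blocks, each carrying at least $\rho/2$ for a different destination. The innermost block is an arc with load at least $\rho k/2$. Finally, $k\le\log_2m$ and $k\ge\ln(m/8)/\ln(\rho k)$, which gives the stated ratio. □

**Proposition 7.** *If $M\ge\max\{D_{\rm tot},\,4nm^2\rho\}$, then $L_C\le L_E+L_F$.*

*Proof.* Call an arc *essential* for $t$ if it lies on every path to $t$ from some node with positive demand for $t$. In every point of $X$, such an arc $e$ carries flow for $t$ and so has $x_e^t=1$. Call $w_e+d_v^t-d_u^t$ the *slack* of $e=(u,v)$ for $t$.

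For each arc $b$, give $b$ weight $n+1$ and all other arcs weight 1. Let $P_b\in X$ be the OSPF routing for these weights, with $x$ the indicator of its support and $L$ its congestion. Define labels
$$d_v^t=\min\{\operatorname{dist}(v,t),K_t\},$$
where $K_t=2n$ if $b$ is essential for $t$, and $K_t=n$ otherwise.

All slacks lie in $[0,4n]$. Every source for $t$ has distance less than $K_t$, so all arcs essential for $t$ have slack 0. If $b$ is not essential for $t$, then its slack is at least 1, and $x_b^t=0$ in $P_b$.

Let $(w,d)$ be the average of these weights and labels over all $b$, and let $\bar P$ be the average of the points $P_b$. Let $P^*\in X$ attain $L_E$. Put $\gamma=1/(m\rho)$ and
$$P=(1-\gamma)P^*+\gamma\bar P\in\mathrm{co}(X).$$
We check (4) for $P$ and $(w,d)$ in two cases.

(i). If $e$ is essential for $t$, then $x_e^t=1$ and the slack is 0.

(ii). Otherwise $\gamma/m\le1-x_e^t\le1$, and the slack lies in $[1/m,4n]$. Both inequalities in (4) hold because $M\ge4nm/\gamma$.

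Every flow has total load at least $D_{\rm tot}$, so $D_{\rm tot}\le m\,c_{\max}L_F$. Each $P_b$ therefore has congestion at most $D_{\rm tot}/c_{\min}\le m\rho L_F$. The value of $L$ in $P$ is thus at most $L_E+L_F$. □
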